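# A SHARP 3/2 BARRIER FOR APPROXIMATING MATCHINGS BY SUBMODULAR FLOWS

Claude

*Autonomous unpublished manuscript*

The matching polytope of any graph is approximated within a factor 3/2 by a linear image of a small flow polyhedron. We show that this factor cannot be improved within the Edmonds–Giles model, however many constraints are used. For the complete graph on $n$ vertices with each edge repeated $n^7$ times, every affine image of a submodular flow polyhedron that achieves a factor $3/2-\varepsilon$ needs $2^{\Omega(n^{1/7})}$ arcs. The same bound holds for the simple complete graph if the nonnegativity of the image follows from the bounds on the arcs. This includes all affine images of network flow polyhedra and all linear images of polymatroid intersections. General linear programs, in contrast, achieve every factor $1+\varepsilon$ with polynomial size.

*Key words:* Submodular Flow, Edmonds–Giles, Matching Polytope, Matroid Intersection, Uncrossing, Extended Formulation, Integrality Gap.

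## 1. Introduction

Let $D=(W,A)$ be a directed graph, let $\mathscr C$ be a crossing family on $W$, and let $f_0\colon\mathscr C\to\mathbb R$ be submodular on crossing pairs. The solutions $y\in\mathbb R^A$ of

$$\underline y\le y\le\overline y,\qquad y(\delta^{\rm out}(S))-y(\delta^{\rm in}(S))\le f_0(S)\quad(S\in\mathscr C)\tag{1}$$

form a *submodular flow polyhedron*; the bounds may be infinite. Edmonds and Giles [5] proved that (1) is totally dual integral. Schrijver [15] derived this and many related theorems from one scheme based on cross-free families, and asked whether the scheme can be extended to the matching polyhedron. Behind this lies a more basic question: how much of non-bipartite matching can systems like (1) express, if extra variables are allowed?

Known lower bounds count inequalities. Rothvoss [14] showed that every exact linear formulation of the matching polytope has exponential size. Braun and Pokutta [2] and Sinha [16] treated approximations: a factor $1+\varepsilon$ needs, and is achieved by, roughly $n^{\Theta(1/\varepsilon)}$ inequalities. These results do not apply to (1), since already a matroid polytope may have no small linear formulation [13]. Closest to our question is the work of Fiorini and Pashkovich [6]. They gave exponential bounds for exact formulations by uncapacitated flows, and proposed studying the expressive power of capacitated flows and polymatroid intersections.

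We determine the best approximation factor that submodular flows with polynomially many arcs achieve for all graphs, parallel edges allowed. It is $3/2$, the factor given by the bipartite double cover. Beating it takes $2^{\Omega(n^{1/7})}$ arcs, and the triangle inequalities alone are responsible. For simple graphs we prove this under a sign condition on the projection. Since these inequalities form a small linear program, no lower bound on the size of linear programs can give the result.

The proof uncrosses dual solutions. Three uncrossing steps show that a certificate for a triangle costs at least half as much as certificates for its three edges. This works only if the certificates are sparse. If there are few arcs, they can be made sparse by subtracting Lipschitz functions, whose cost is negligible in a large random sum.

We write $\vee$ and $\wedge$ for the pointwise maximum and minimum, and put $x^+=x\vee0$ and $x^-=(-x)\vee 0$. A function $g$ on $\mathbb R^V$ is *submodular* if $g(x\vee y)+g(x\wedge y)\le g(x)+g(y)$ for all $x,y$.

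## 2. The theorem

Let $G=([n],E)$ be a loopless graph and let $P(G)$ be its matching polytope. An *$\alpha$-relaxation* of $G$ is a submodular flow polyhedron $Q$ together with an affine map $\pi\colon\mathbb R^A\to\mathbb R^E$ such that

$$P(G)\subseteq\pi(Q)\subseteq\alpha P(G).\tag{2}$$

Its *size* is $|A|$. Nothing is assumed about $|\mathscr C|$, about the computability of $f_0$, or about the numbers that occur.

The relaxation is *nonnegative* if each coordinate of $\pi$ agrees on $Q$ with a nonnegative linear combination of the slacks $y_j-\underline y_j$ and $\overline y_j-y_j$ of the finite bounds. Let $K_n^*$ arise from $K_n$ by replacing each edge by $n^7$ parallel edges.

**Theorem.** *For each $\varepsilon>0$ there is a $\gamma>0$ such that, for all sufficiently large $n$,*

(i) *every $(\frac32-\varepsilon)$-relaxation of $K_n^*$ has size at least $2^{\gamma n^{1/7}}$;*

(ii) *every nonnegative $(\frac32-\varepsilon)$-relaxation of $K_n$ has size at least $2^{\gamma n^{1/7}}$.*

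**Corollary.** *The least $\alpha$ such that all graphs, parallel edges allowed, have $\alpha$-relaxations of size polynomial in $n+|E|$ is $3/2$.*

Indeed, take vertices $a',a''$ for each $a\in[n]$, and one further vertex $o$. Take arcs $(o,a')$ and $(a'',o)$ of capacity 1, and arcs $(a',b'')$ and $(b',a'')$ for each edge $ab$. Map a nonnegative circulation to the vector of average flows on the two arcs of each edge. The image is $\{x\ge0\mid x(\delta(a))\le1\ (a\in[n])\}$, which lies in $\frac32P(G)$ by Edmonds' theorem [4]. This is a nonnegative $\frac32$-relaxation of size $2n+2|E|$.

**Remark.** Of the second inclusion in (2), the proof uses only the inequalities

$$x\ge0,\qquad x(\delta(a))\le\alpha\quad(a\in[n]),\qquad x(E[T])\le\alpha\quad(T\subseteq[n],\ |T|\le3),\tag{3}$$

where $E[T]$ is the set of edges spanned by $T$. We call the sets $\delta(a)$ and $E[T]$ *stars* and *triangles*.

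## 3. Reduction to bounded monotone systems

Call $f\colon2^V\to\mathbb R$ *standard* if it is nonnegative and submodular and $f(\emptyset)=f(V)=0$. Put $B(f)=\{z\mid z(X)\le f(X)\ (X\subseteq V),\ z(V)=0\}$. These are exactly the base polytopes that contain 0. We use the following facts (see [8, 11]). The support function of $B(f)$ is

$$\hat f(x)=\max_{z\in B(f)}\langle x,z\rangle=\int_{-\infty}^{\infty}f(\{v\mid x(v)>t\})\,dt.\tag{4}$$

It is nonnegative, convex, positively homogeneous, submodular, and invariant under adding constants. We have $B(f)+B(f')=B(f+f')$. The intersection of $B(f)$ with a box $l\le z\le u$ containing 0 is the base polytope of

$$Y\mapsto\min_{Y'}\big(f(Y')+u(Y\setminus Y')-l(Y'\setminus Y)\big).\tag{5}$$

A *system* for $G$ consists of a standard $f$ on a set $V$, a partition of $V$ into *classes*, and *labels* $\ell_e\in\mathbb R^V$ for $e\in E$. We put

$$B=B(f),\qquad Q=\{z\in B\mid z(C)=0\text{ for each class }C\},\qquad\pi(z)_e=\langle\ell_e,z\rangle,$$

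and $\ell_F=\sum_{e\in F}\ell_e$. It is an *$\alpha$-system* if $\pi(Q)$ satisfies (3) and each matching $M$ has a *lift* $z\in Q$ with $\pi(z)=\chi^M$. A *class function* is a function that is constant on each class. By linear programming duality,

$$\max_{z\in Q}\langle x,z\rangle=\min\{\hat f(x+p)\mid p\text{ a class function}\}.\tag{6}$$

An edge $e$ is *monotone* if $\ell_e(v)z(v)\ge0$ for all $v\in V$ and $z\in B$. The system is *monotone* if all edges are.

**Lemma 1.** *An $\alpha$-relaxation yields an $\alpha$-system with $|V|=2|A|$. If the relaxation is nonnegative, the system can be taken monotone.*

**Proof.** Choose a preimage of each matching, and shrink the bounds to the smallest box containing these points. Translate so that the preimage of the empty matching is 0. Then $\pi$ is linear.

Let $V$ be the set of ends of arcs, the two ends of an arc forming a class. Represent $y$ by the vector $z$ that equals $y_j$ at the tail of $j$ and $-y_j$ at its head. Let $B$ be given by the corresponding bounds on all ends, by $z(V)=0$, and by $z(S^*)\le f_0(S)$, where $S^*$ is the set of ends at vertices of $S$. The sets $S^*$ form a crossing family, so $B$ is a base polytope [8]. Put the columns of $\pi$ as labels on the tails.

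In the nonnegative case, use the given combinations of slacks to define the labels. Each slack that occurs in them vanishes at 0. Hence the flow on a labelled arc has the sign of its label. □

The next lemma is the only place where parallel edges are used. Its splitting step is a form of Greene's multiple exchange property [9].

**Lemma 2.** *Let $n$ be large. If $K_n^*$ has an $\alpha$-system with $|V|\le2^n$, then $K_n$ has a monotone $\exp(1/n)\alpha$-system on at most $2|V|$ elements.*

**Proof.** By (6), after adding class functions to the labels, we may assume that

$$\langle\ell_e,z\rangle\ge0\quad\text{for all }e\in E,\ z\in B.\tag{7}$$

By (4), this says that all sets $\{\ell_e<t\}$ have $f$-value 0. We treat the parallel classes one at a time. From a class $R$ we keep one edge and make it monotone, preserving (7) and the monotonicity of the edges kept earlier.

Build a tree of subsets $X\subseteq V$ with standard functions $f_X$, starting from $(V,f)$. If all $\ell_e$ with $e\in R$ are constant on $X$, then $X$ is a leaf. Otherwise choose a nonconstant $\ell_e$ and a median $m$ of its values on $X$. Split $X$ *on $e$* into the sets $X^<,X^=,X^>$ where $\ell_e$ is below, equal to, and above $m$. Their functions are

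$$f_X(Y),\qquad f_X(Y\cup X^<),\qquad f_X(Y\cup X^<\cup X^=),$$

respectively. The product of their base polytopes is the face of $B(f_X)$ on which $z(X^<)=z(X^=)=0$. So all $B(f_X)$, extended by zeros, lie in $B$, and the support functions of the three children sum to at most $\hat f_X$.

Call $X^<$ and $X^>$ *$e$-strict*. Each has at most half the size of $X$, so a path from the root contains at most $\log_2|V|$ strict nodes. The nodes that are the $i$th strict node on their path form an antichain. Hence, for every $\phi\in\mathbb R^V$,

$$\sum_{e\in R}\ \sum_{X\ e\text{-strict}}\hat f_X(\phi)\le\hat f(\phi)\log_2|V|,\qquad\sum_{e\in R}\ \sum_{X\ e\text{-strict}}|X|\le|V|\log_2|V|.\tag{33}$$

Fix $e\in R$. We walk down the tree and collect *pieces*.

- At a leaf, take the piece $B(f_X)$. Its *centre* is the value of $\ell_e$ on $X$.
- At a node split on an edge other than $e$, continue with all children.
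- At a node split on $e$, take the piece $B_X^*=\{z\in B(f_X)\mid z\le0\text{ on }X^<,\ z\ge0\text{ on }X^>\}$, with centre $m$. Continue with $X^<$ and $X^>$.

We claim that each $z\in B(f_X)$ with $\langle\ell_{e'},z\rangle=0$ for all $e'\in R\setminus\{e\}$ is a sum of vectors from the pieces collected from $X$ on. If $X$ is split on such an $e'$, then $z$ sums to zero on each lower level set of $\ell_{e'}$. So it lies in the product of the children's polytopes. If $X$ is split on $e$, we use

$$B(f_X)\subseteq B_X^*+B(f_{X^<})+B(f_{X^>}).$$

To see this inclusion, let $Y\setminus Y'\subseteq X^<$ and $Y'\setminus Y\subseteq X^>$. Then $Y=(Y'\cup(Y\cap X^<))\cap(Y\cup X^<\cup X^=)$. As $f_X$ is nonnegative and submodular,

$$f_X(Y)\le f_X(Y')+f_X(Y\cap X^<)+f_X(Y\cup X^<\cup X^=),$$

and (5) gives the inclusion. In both cases the summands again satisfy the hypothesis, by (7). The claim follows by induction.

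Now form a new system whose base polytope is the product of the pieces, taken on disjoint copies of their ground sets. Each copy of $v$ joins the class of $v$ and inherits its labels. Delete $R\setminus\{e\}$, and on each piece subtract the centre from $\ell_e$. The subtraction does not change $\pi$, and it makes $e$ monotone. Since the pieces lie in $B$, (7) and earlier monotonicity persist. By the claim, all remaining matchings have lifts.

For each of the at most $n^3$ stars and triangles $F$, choose by (6) a function $\phi_F=\ell_F+p$ with $\hat f(\phi_F)\le\alpha$. By induction on the tree, the support functions of the pieces at $\phi_F$ sum to at most $\alpha+\sum_{X\ e\text{-strict}}\hat f_X(\phi_F)$. By (7), this bounds $x(F)$ in the new system. Likewise the new ground set has at most $|V|+\sum_{X\ e\text{-strict}}|X|$ elements.

By (33), for some $e\in R$ both $\alpha$ and $|V|$ grow by a factor of at most $1+(n^3+1)n^{-7}\log_2|V|$. This is at most $1+2n^{-3}$ as long as $|V|\le2^{n+1}$. There are fewer than $n^2/2$ parallel classes, so the lemma follows. □

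Consider a monotone system. Add to each class a *root*, at which all labels and all $z\in B$ vanish, and let $\bar v$ be the root of the class of $v$. If $v$ has labels of both signs, then $z(v)=0$ on $B$, and we set these labels to zero. So each *labelled* $v$ has a sign $s(v)=\pm1$, shared by its labels and by $z(v)$ for $z\in B$. For unlabelled $v$ put $s(v)=1$. Define

$$\partial x(v)=s(v)(x(v)-x(\bar v)).$$

Call $x$ *increasing* if $\partial x\ge0$ and $\partial x$ vanishes at unlabelled elements. Then

$$\langle x,z\rangle=\sum_v\partial x(v)\,|z(v)|\qquad(x\text{ increasing},\ z\in Q).\tag{8}$$

Such a rooted system is *$N$-bounded* if $n$, $|V|$, and the absolute values of all labels and of all coordinates of points of $B$ are at most $N$.

**Lemma 3.** *Let $0<\varepsilon<\frac12$ and $N_0=\max\{2|V|,n^2,1/\varepsilon\}$. A monotone $\alpha$-system for $K_n$ on $V$ yields an $N_0^{O(1/\varepsilon)}$-bounded monotone $(1+O(\varepsilon))\alpha$-system.*

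**Proof.** Add roots, and put $\theta=N_0^2$ and $k=\lceil1/\varepsilon\rceil$. For $i\in\mathbb Z$, let $\ell^i$ keep the entries of $\ell$ with absolute value in $[\theta^i,\theta^{i+k})$, and be zero elsewhere. Then $\sum_i\ell^i=k\ell$, and at most $kn^2N_0$ of the $\ell^i$ are nonzero. For each of these take a separate copy of the system, with base polytope $\theta^iB\cap[-N_0,N_0]^V$ and labels $\theta^{-i}\ell^i/k$. The union of the copies is monotone and bounded as required.

Let $z$ be a lift, and let $L$ be the set of elements labelled in $\ell^i$. By monotonicity, $|z|\le\theta^{-i}$ on $L$. We need a $z'\in Q$ with $z'=z$ on $L$ and $|z'|\le N_0\theta^{-i}$ elsewhere. This is a feasibility problem for submodular flows on the arcs $(v,\bar v)$. By Frank's theorem [7], with lower and upper bounds $l,u$ it is solvable if $l(\delta^{\rm out}(X))-u(\delta^{\rm in}(X))\le f(X)$ for all $X$. If an arc $(v,\bar v)$ with $v\notin L$ enters or leaves $X$, the left side is at most 0. Otherwise it equals $z(X)$. So $z'$ exists, and the vectors $\theta^iz'$ together form a lift in the new system.

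Let $F$ be a star or triangle, and let $\phi=\ell_F+p$ satisfy $\hat f(\phi)\le\alpha$. Obtain $\phi^i$ from $\phi$ by changing the gaps between its consecutive values. A gap $d$ becomes $d_i=0$ if $d<\theta^{i-1}$, and $d_i=\min\{d,\theta^{i+k+1}\}$ otherwise. Then $\phi^i$ is increasing.

If $\lambda=|\ell^i_F(v)|$ is positive, then $\theta^i\le\lambda\le\theta^{i+k+1}$ and $\partial\phi(v)\ge\lambda$. The deleted gaps have total length at most $N_0\theta^{i-1}\le\varepsilon\lambda$, so $\partial\phi^i(v)\ge(1-\varepsilon)\lambda$. By (8), $(1-\varepsilon)\langle\ell_F^i,z\rangle\le\hat f(\phi^i)$ on $Q$. Finally $\sum_id_i\le(k+5)d$, so (4) gives $\sum_i\hat f(\phi^i)\le(k+5)\alpha$. Hence $x(F)\le\frac{k+5}{k(1-\varepsilon)}\alpha$ in the new system. □

## 4. Uncrossing sparse functions

Nothing in this section depends on $|V|$. Let $\mathscr G$ be the class of nonnegative convex submodular functions $g$ on $\mathbb R^V$ with $g(0)=0$. For $g\in\mathscr G$,

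$$g(x\vee y)\le g(x)+g(y),\qquad g(x+y)\le g(2x)+g(2y),\qquad g(x^+)+g(-x^-)\le g(x).\tag{9}$$

Let $x$ be chosen uniformly from a finite list of vectors, with quantiles $x^{(t)}(v)=\min\{y\mid\Pr[x(v)>y]\le t\}$. Repeatedly replacing two members of the list by their maximum and minimum sorts the list in every coordinate. So for every submodular $g$,

$$\int_0^1g(x^{(t)})\,dt\le\mathbb E\,g(x).\tag{10}$$

Let functions $\psi_a$ ($a\in[n]$) and $\psi_T$ ($T\in[n]^3$) on $V$ be given, with $\psi_T$ symmetric in the entries of $T$. Random vertices $a$ and triples $T$ are always uniform. The family is *$\sigma$-sparse* if, for each $v\in V$,

$$\Pr_a[\psi_a(v)\ne0]\le\sigma,\qquad\Pr_T[\psi_T(v)\ne0]\le\sigma.$$

Fix $\varepsilon>0$, and put $\eta_0=\frac1{12}\exp(-1/\varepsilon)$, $h=\lceil1/\eta_0\rceil$ and $k_0=3^h$. Choose $\eta\in[\eta_0,\frac1{12}]$ with density $\varepsilon/\eta$. Independently, choose $k$ uniformly from $1,3,\dots,3^{h-1}$. Let $q_a$ be the $\eta$-quantile of $\psi^+_{(a,b,c)}$ for random $b,c$, and put

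$$\rho_a=\psi_a^++q_a.$$

Choose independent triples $T_i=(a_i,b_i,c_i)$ for $i=1,\ldots,k$, and define

$$R_0=\bigvee_i\psi^+_{T_i},\qquad R_1=\bigvee_i\rho_{a_i},\qquad R_2=\bigvee_i\rho_{b_i},\qquad R_3=\bigvee_i\rho_{c_i},$$

$$X_1=R_0\wedge R_1,\qquad X_2=(R_0\vee R_1)\wedge R_2,\qquad X_3=(R_0\vee R_1\vee R_2)\wedge R_3.\tag{11}$$

**Lemma 4.** *If the family is $\sigma$-sparse, with $\sigma$ small enough in terms of $\varepsilon$, then each $g\in\mathscr G$ satisfies*

$$\mathbb E\,\frac{g(X_1)+g(X_2)+g(X_3)}{k}\le\mathbb E\,g(\psi_T^+)+400\varepsilon\big(\mathbb E\,g(2\psi_a^+)+\mathbb E\,g(2\psi_T^+)\big).$$

**Proof.** First fix $\eta$. Let $r(k)$ be the expected value of $g$ at the maximum of $k$ independent copies of $\rho_a$. For $T=(a,b,c)$ put $\rho_T=\rho_a\vee\rho_b\vee\rho_c$. We claim that, for each fixed $w\ge0$,

$$\mathbb E\big[g(w\vee\rho_T)-g(w\vee\rho_T\vee\psi_T^+)\big]\le48\eta\big(3r(1)+g(w)/k_0\big).\tag{12}$$

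The function $g'(x)=g(w\vee x)$ is nonnegative and submodular. Let $x_T$ minimize $g'$ on the interval $[\rho_T,\rho_T\vee\psi_T^+]$, and put $m_T=g'(\rho_T)-g'(x_T)$. It suffices to bound $\mathbb E\,m_T$.

Put $\Delta=\lfloor1/(12\eta)\rfloor$, so that $\Delta\ge1/(24\eta)$ and $2\Delta<k_0$. Take independent random vertices $a_i,b_i,c_i$ for $i\in\mathbb Z/k_0\mathbb Z$, and consider the $k_0\Delta$ triples $(a_i,b_{i+j},c_{i+2j})$ with $1\le j\le\Delta$. Each of these random variables occurs in $\Delta$ triples, and two triples share at most one of them. Let $W$ initially be the maximum of the $3k_0$ functions $\rho$. For each of the triples $T$ in turn, replace $W$ by $W\vee x_T$.

Consider the step for $T$, and condition on $T$. The vector $W\wedge x_T$ lies in $[\rho_T,x_T]$. It can exceed $\rho_T$ at $v$ only because of another vertex or another triple.

- A triple $T'$ that shares a variable with $T$ has $\psi^+_{T'}(v)>\rho_T(v)$ with probability at most $\eta$, by the definition of $q_a$.
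- Any other triple has this property with probability at most $\sigma$.
- Another vertex $a$ has $\rho_a(v)>0$ with probability at most $\sigma+\sigma/\eta$, by Markov's inequality.

The total is at most $3\Delta\eta+k_0\Delta\sigma+3k_0(\sigma+\sigma/\eta)$, which is at most $\frac12$ for small $\sigma$. So the quantiles of $W\wedge x_T$ equal $\rho_T$ for $t\ge\frac12$, and they all lie in $[\rho_T,x_T]$. By (10),

$$\mathbb E\big[g'(W\wedge x_T)\mid T\big]\ge g'(\rho_T)-m_T/2.$$

By submodularity, the step lowers $\mathbb E\,g'(W)$ by at least $\frac12\mathbb E\,m_T$. Initially $\mathbb E\,g'(W)\le g(w)+3k_0r(1)$, and at the end it is nonnegative. This proves (12).

Now fix $k$ as well. Three applications of submodularity give

$$g(X_1)+g(X_2)+g(X_3)+g(R_0\vee R_1\vee R_2\vee R_3)\le\sum_{j=0}^3g(R_j).\tag{13}$$

Join $\psi^+_{T_1},\dots,\psi^+_{T_k}$ to $R_1\vee R_2\vee R_3$ one at a time. In step $i$ apply (12) to

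$$w=\bigvee_{j\ne i}\rho_{T_j}\vee\bigvee_{j<i}\psi_{T_j}^+.$$

This $w$ is independent of $T_i$, and $\mathbb E\,g(w)\le k_0(3r(1)+\mathbb E\,g(\psi_T^+))$. We obtain

$$\mathbb E\,g(R_0\vee R_1\vee R_2\vee R_3)\ge r(3k)-48\eta k\big(6r(1)+\mathbb E\,g(\psi_T^+)\big).$$

Insert this into (13), divide by $k$, and average over $k$. The terms $(3r(k)-r(3k))/k$ telescope, and their average is at most $3r(1)/h\le3\eta r(1)$. So for fixed $\eta$ the left side in the lemma is at most

$$\mathbb E\,g(\psi_T^+)+\eta\big(291\,r(1)+48\,\mathbb E\,g(\psi_T^+)\big).$$

By (9), $r(1)\le\mathbb E\,g(2\psi_a^+)+\mathbb E\,g(2q_a)$. By the choice of density and by (10), the average of $\eta\,\mathbb E\,g(2q_a)$ over $\eta$ is at most $\varepsilon\,\mathbb E\,g(2\psi_T^+)$. The average of $\eta$ is at most $\varepsilon$, and $g(x)\le g(2x)$. The lemma follows. □

The telescoping in this proof is of the kind used in correlation rounding [12].

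## 5. Proof of the Theorem

We need two further lemmas. The first is where the size of $V$ matters. Its proof borrows the least-element lists of Cohen [3] and the alternating search of Thorup and Zwick [18].

**Lemma 5.** *Let $|V|\le N$ with $N\ge2$, let $(p_i)$ be a finite family of functions on $V$ with a probability distribution on the indices, and let $0<\sigma<1$. There are indices $i_1,\dots,i_m$ with $m=O(\sigma^{-1}\log^2N)$, a number $L=O(\log N)$, and functions $o_i$ depending only on $p_i$, such that for all $u,v$ and $i$*

$$|o_i(u)-o_i(v)|\le L\max_s|p_{i_s}(u)-p_{i_s}(v)|,$$

*and $\Pr_i[o_i(v)\ne p_i(v)]\le\sigma$ for each $v$.*

**Proof.** Put $H=\lceil3\log_2(N+1)\rceil$. Sample $m=\lceil2H\sigma^{-1}\ln N\rceil+1$ indices, and let $d(u,v)$ be the maximum in the statement. For a fixed pair $u,v$, the inequality

$$\Pr_i\big[|p_i(u)-p_i(v)|>d(u,v)\big]\le\sigma/H\tag{14}$$

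fails with probability at most $(1-\sigma/H)^m<N^{-2}$. So we may assume that it holds for all pairs.

Order $V$ at random. In a fixed increasing sequence of nonempty subsets, the number of distinct first elements is at most the number $\kappa$ of records of a random permutation of $V$. As $\mathbb E\,2^\kappa=|V|+1$, we have $\Pr[\kappa\ge H]\le(N+1)^{-2}$. Hence some order gives fewer than $H$ distinct first elements in each of the following sequences:

- the $d$-balls around $v$, for each $v$;
- the balls of radii $d(u,v),2d(u,v),3d(u,v),\ldots$ centred alternately at $u$ and $v$, for each pair $u,v$.

Let $h(v)$ be the set of first elements of balls around $v$. Among the first $H$ balls in a sequence of the second kind, two consecutive ones have the same first element. So there is an $x\in h(u)\cap h(v)$ with $d(u,x),d(v,x)\le Hd(u,v)$.

Call $v$ *good* for $i$ if $|p_i(v)-p_i(x)|\le d(v,x)$ for all $x\in h(v)$. By (14), each $v$ is good with probability at least $1-\sigma$. On the good points, $p_i$ is $L$-Lipschitz with $L=2H$. Put $o_i(v)=\min\{p_i(u)+Ld(u,v)\mid u\text{ good}\}$, or $o_i=0$ if there is no good point. □

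For a finitely supported measure $\mu$ on $\mathbb R^V$, put $Z_\mu=\sum_x(\kappa_x-\mu(x))x$, where the $\kappa_x$ are independent Poisson variables with means $\mu(x)$. The next lemma consists of versions of Slepian's inequality [17] and of the supermodular comparison of Lévy processes [1].

**Lemma 6.** *Let $f$ be standard and let $x\in\mathbb R^V$.*

(i) *If $X,Y$ are centred Gaussian vectors with $\mathbb E(X_u-X_v)^2\le\mathbb E(Y_u-Y_v)^2$ for all $u,v$, then $\mathbb E\hat f(x+X)\le\mathbb E\hat f(x+Y)$.*

(ii) *If $\int g\,d\nu\le\int g\,d\mu$ for all $g\in\mathscr G$, then $\mathbb E\hat f(x+Z_\nu)\le\mathbb E\hat f(x+Z_\mu)$.*

**Proof.** By convolution, approximate $\hat f$ uniformly by a smooth convex submodular function $\Phi$ that has bounded derivatives and is invariant under adding constants.

The Hessian of $\Phi$ has nonpositive off-diagonal entries and zero row sums. For independent $X,Y$, the derivative of $\mathbb E\,\Phi(x+\sqrt t\,Y+\sqrt{1-t}\,X)$ is therefore

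$$-\tfrac14\sum_{u\ne v}\mathbb E[\Phi_{uv}]\big(\mathbb E(Y_u-Y_v)^2-\mathbb E(X_u-X_v)^2\big)\ge0.$$

This gives (i). For (ii), put $\xi=x+Z_{t\mu+(1-t)\nu}$. The derivative of $\mathbb E\,\Phi(\xi)$ is $\mathbb E\int g_\xi\,d(\mu-\nu)$, where $g_\xi(y)=\Phi(\xi+y)-\Phi(\xi)-\langle\nabla\Phi(\xi),y\rangle$. As $g_\xi\in\mathscr G$, it is nonnegative. □

**Proof of the Theorem.** By Lemmas 1–3, it suffices to prove the following, in which $O(\varepsilon)$ has an absolute constant.

> For each small $\varepsilon>0$ there is a $\gamma>0$ such that, for large $n$, every $N$-bounded monotone $\alpha$-system for $K_n$ with $\log N\le\gamma n^{1/7}$ has $\alpha\ge\frac32-O(\varepsilon)$.

We may assume $\alpha\le2$ and $\varepsilon\le1/400$. We choose $\sigma$ small in terms of $\varepsilon$, and then $\gamma$ small in terms of both. Put

$$J=\lfloor\sigma n/4\rfloor,\qquad K=\varepsilon J/7.$$

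For large $n$ we have $K\ge\ln N$.

*Step 1: sparse certificates.* Suppose the edges $e$ with $\ell_e(v)\ne0$ cover more than $2J$ vertices. Then $z(v)=0$ in every lift of a matching with at most $J$ edges. Set all labels of such elements $v$ to zero. This preserves (3) and those lifts.

Let the index $i$ range over vertices $a$ and triples $T$, and let $F_i$ be the corresponding star or triangle. By (6), choose $\phi_i=\ell_{F_i}+p_i$ with $\hat f(\phi_i)\le\alpha$, depending only on $F_i$. Monotonicity gives $\hat f(-\ell_{F_i})=0$, so $\hat f(p_i)\le2$.

We may close every gap between consecutive values of $\phi_i$ that does not lie between $\phi_i(v)$ and $\phi_i(\bar v)$ for any $v$. By (4) this does not increase $\hat f(\phi_i)$. Afterwards the values of $p_i$ lie in an interval of length at most $N^4$, so $\hat f(-p_i)\le N^6$.

Apply Lemma 5 to the $p_i$, with parameter $\sigma/4$ and with $i$ equally likely to be a random vertex or a random triple. The resulting $o_i$ are class functions, because the $p_i$ are. Put

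$$\psi_i=\phi_i-o_i.$$

Each $\psi_i$ is increasing, with $\partial\psi_i=|\ell_{F_i}|$. At a given $v$, each of the terms $\ell_{F_i}$ and $p_i-o_i$ is nonzero for at most a fraction $\sigma/2$ of the vertices, and likewise of the triples. So the family is $\sigma$-sparse.

Let $X_j^{(+)}$ be the functions (11). Let $X_j^{(-)}$ be the negatives of the functions (11) formed from the family $-\psi$, with the same $\eta$, $k$ and triples. We call these six functions *tests*. The value of a test at $v$ is a nondecreasing function of the numbers $\psi_i(v)$, so tests are increasing. Define finitely supported measures $\nu$ and $\mu$ by

$$\int g\,d\nu=\mathbb E\,\frac1k\sum_{j=1}^3\big(g(X_j^{(+)})+g(X_j^{(-)})\big),$$

$$\int g\,d\mu=\mathbb E\,g(\psi_T)+400\varepsilon\big(\mathbb E\,g(2\psi_a)+\mathbb E\,g(2\psi_T)\big).$$

Apply Lemma 4 to $\psi$ and $g$, and to $-\psi$ and $g(-\,\cdot\,)$. Adding the results and using (9) gives

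$$\int g\,d\nu\le\int g\,d\mu\qquad(g\in\mathscr G).\tag{15}$$

Each atom $\psi$ of $\mu$ comes with a decomposition $\psi=\phi-o$, doubled where appropriate. Let $\bar\phi$ be the $\mu$-integral of $\phi$. Put

$$t=36L\sqrt{K\ln N},\qquad p=\sum_{s=1}^mp_{i_s},\qquad x=K\bar\phi+tp.$$

By Lemma 6(ii),

$$\mathbb E\hat f(x+Z_{K\nu})\le\mathbb E\hat f(x+Z_{K\mu}).\tag{16}$$

We bound the right side from above and the left side from below.

*Step 2: the right side of (16).* The vector $x+Z_{K\mu}$ is the sum of two terms. The first is an uncentred Poisson sum of functions $\phi$, whose expected $\hat f$-value is at most $K\alpha(1+1600\varepsilon)$. The second is $tp-Z$, where $Z$ is the centred Poisson sum of the corresponding functions $o$.

By Jensen's inequality, $\mathbb E\hat f(tp-Z)$ does not decrease if we add an independent copy of $Z$ to the argument. The difference of the two copies is a sum of $\kappa$ functions $o$ with independent random signs, where $\kappa$ is Poisson with mean at most $6K$. Again by Jensen's inequality, we may replace the signs by independent centred Gaussians of variance $\pi/2$.

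Given the $\kappa$ functions, the resulting Gaussian vector has increments of variance at most $9\kappa L^2\sum_s(p_{i_s}(u)-p_{i_s}(v))^2$. Let $\xi_1,\dots,\xi_m$ be independent standard Gaussians, and put $Y=\sqrt\kappa\,\xi_1$. Lemma 6(i) gives

$$\mathbb E\hat f(tp-Z)\le\mathbb E\hat f\Big(\sum_s(t+3L\sqrt\kappa\,\xi_s)p_{i_s}\Big)\le m\,\mathbb E\big[2(t+3LY)^++N^6(t+3LY)^-\big].$$

For $\lambda=\sqrt{(\ln N)/K}\le1$ we have $\mathbb E\,e^{\lambda Y}\le e^{6K\lambda^2}=N^6$. Since $Y$ is symmetric and $\lambda t/(3L)=12\ln N$,

$$\mathbb E(t+3LY)^-\le3L\lambda^{-1}N^{-6}\le tN^{-6}.$$

Hence $\mathbb E\hat f(tp-Z)\le5mt=O(\sigma^{-1}\sqrt K\log^{7/2}N)$. For small $\gamma$ this is at most $\varepsilon K$. Therefore

$$\mathbb E\hat f(x+Z_{K\mu})\le K(\alpha+O(\varepsilon)).\tag{17}$$

*Step 3: the left side of (16).* The function $y\mapsto(\partial y(v))^+$ belongs to $\mathscr G$. Applying (15) to it, for each $v$, shows that $\bar\phi-\int X\,d\nu(X)$ is increasing. Also, $p$ is a class function. So for any $z\in Q$, even one depending on the Poisson sample,

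$$\hat f(x+Z_{K\nu})\ge\langle x+Z_{K\nu},z\rangle\ge\sum_X\langle X,z\rangle,\tag{18}$$

where $X$ runs over the sampled tests. Each term is nonnegative by (8).

We choose $z$ as follows. For a sampled test $X_j^{(\pm)}$, pick $j'\in\{1,2,3\}\setminus\{j\}$ at random. From each of its $k$ triples take the pair of entries in positions $j$ and $j'$. List all pairs obtained from all sampled tests; their expected number is $6K$. If there are more than $J$, put $z=0$. Otherwise fill the list up to length $J$ with independent random pairs. Let $M$ be the matching formed by those listed pairs that have distinct entries and meet no other listed pair, and let $z$ be a fixed lift of $M$.

By Mecke's formula [10], the expected sum in (18) is computed by adding one test to an independent Poisson sample. The list then has room with probability at least $1-6K/(J-k_0)\ge1-\varepsilon$. In that case the other $J-k$ pairs are independent and uniform. Put

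$$F_{jj'}=X_j^{(+)}+X_j^{(-)}+X_{j'}^{(+)}+X_{j'}^{(-)}.$$

It follows that

$$\mathbb E\sum_X\langle X,z\rangle\ge(1-\varepsilon)\frac K2\sum_{j<j'}\mathbb E\,\frac{\langle F_{jj'},z\rangle}{k}.\tag{19}$$

In the term $jj'$, the vector $z$ is formed from a list of $J$ independent random pairs, of which the first $k$, say $e_1,\dots,e_k$, come from positions $j,j'$ of $T_1,\dots,T_k$. We show that each of the three expectations on the right is at least $1-2\varepsilon$.

Fix $\eta$, $k$ and $j<j'$, and write $F=F_{jj'}$. Write $\rho_a^{(\pm)}=\psi_a^\pm+q_a^{(\pm)}$ for the functions $\rho_a$ formed from $\pm\psi$. Say that a function *touches* $v$ if it is nonzero at $v$ or at $\bar v$. A vertex $a$ touches $v$ if $\rho_a^{(+)}$ or $\rho_a^{(-)}$ does. A triple $T$ touches $v$ if $\psi_T$ or one of its vertices does. Call $v$ *clean for $i$* if it is touched neither by the remaining entry of $T_i$ nor by any $T_{i'}$ with $i'\ne i$.

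Let $v$ be clean for $i$, and let $e_i=ab$. Put $S(x,y,z)=\min\{x+y,x+z,y+z\}$. For each of the three choices of $j,j'$, (11) shows that at $v$ and at $\bar v$

$$F=S\big(\psi_a^++q_a^{(+)},\ \psi_b^++q_b^{(+)},\ \psi_{T_i}^+\big)-S\big(\psi_a^-+q_a^{(-)},\ \psi_b^-+q_b^{(-)},\ \psi_{T_i}^-\big).$$

This expression is nondecreasing in $\psi_a,\psi_b,\psi_{T_i}$ and the $q^{(+)}$, and nonincreasing in the $q^{(-)}$. The functions $q^{(+)}$ and $-q^{(-)}$ are increasing.

Raise $\psi_a,\psi_b,\psi_{T_i}$ together at unit speed. At almost every moment two of them have the same sign. Then two arguments of one of the terms $S$ move at unit speed, so $F$ rises at speed at least 1. Each of $\partial\psi_a(v)$, $\partial\psi_b(v)$, $\partial\psi_{T_i}(v)$ is at least $|\ell_{e_i}(v)|$, where $\ell_{e_i}=0$ if $a=b$. We conclude that

$$\partial F(v)\ge|\ell_{e_i}(v)|.$$

Moreover $\ell_{e_{i'}}(v)=0$ for $i'\ne i$, since the ends of $e_{i'}$ do not touch $v$. Put $w_i(v)=|\ell_{e_i}(v)z(v)|$. By (8),

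$$\langle F,z\rangle\ge\sum_{i=1}^k\ \sum_{v\text{ clean for }i}w_i(v).\tag{20}$$

Here $\sum_vw_i(v)$ equals 1 if $e_i\in M$, and 0 otherwise. Also $\Pr[e_i\notin M]\le4J/n\le\sigma$.

It remains to bound the weight of the elements that are not clean. A random vertex touches a given $v$ with probability at most $\sigma'=4\sigma/\eta_0$. For a pair $e$, let $\beta_v(e)$ be the probability that $e$ together with a random third vertex forms a triple that touches $v$. Then $\mathbb E\,\beta_v(e)\le4\sigma'$. Given the list, $v$ fails to be clean for $i$ with probability at most $\sigma'+\sum_{i'\ne i}\beta_v(e_{i'})$.

The weights $w_i$ do not change if the entries of the list other than $e_i$ are permuted. Hence for $i'\ne i$,

$$\mathbb E\sum_vw_i(v)\beta_v(e_{i'})\le\frac1{J-1}\,\mathbb E\max_v\sum_{e\text{ listed}}\beta_v(e)\le\frac{\ln N+8J\sigma'}{J-1}.$$

The last step bounds the exponential of the maximum by the sum of the exponentials, and uses $\exp\beta\le1+2\beta$ on $[0,1]$. By (20),

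$$\mathbb E\,\frac{\langle F,z\rangle}k\ge1-\sigma-\sigma'-k_0\,\frac{\ln N+8J\sigma'}{J-1}\ge1-2\varepsilon$$

for small $\sigma$ and large $n$.

Now (16)–(19) give $\frac32(1-\varepsilon)(1-2\varepsilon)\le\alpha+O(\varepsilon)$, as required. □

## 6. Applications

In each of the following cases the graph is the simple graph $K_n$, and $\gamma$ is as in the Theorem.

I. *Network flows.* Let $Q$ be the set of flows in a network with arbitrary demands and capacities, and let $\pi$ be any affine map satisfying (2) with $\alpha=\frac32-\varepsilon$. By Farkas' lemma, each coordinate of $\pi$ is on $Q$ a nonnegative combination of slacks plus a nonnegative constant. The constant is zero, since $0\in\pi(Q)$. So the relaxation is nonnegative, and the network has at least $2^{\gamma n^{1/7}}$ arcs. For exact formulations a lower bound on capacitated flows, as asked for in [6], follows from [14]. The present bound holds for every factor below $3/2$.

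II. *Matroid and polymatroid intersection.* The intersection $Q$ of two polymatroids on a set $A$ is a submodular flow polyhedron with $|A|$ arcs [5]. Let a linear map $\pi$ satisfy (2) with $\alpha=\frac32-\varepsilon$. Since $Q$ is down-closed, $\pi$ has nonnegative coefficients on all coordinates that are not identically zero on $Q$. So $|A|\ge2^{\gamma n^{1/7}}$. Thus weighted matching has no such approximate reduction to weighted matroid intersection on a smaller ground set, even if the two matroids are allowed to be arbitrarily hard to compute.

III. *A small linear program.* The system (3) with $\alpha=1$ has $O(n^3)$ inequalities, and by [4] it approximates $P(K_n)$ within a factor $5/4$. By the Remark in Section 2, a nonnegative submodular flow relaxation of this polytope with fewer than $2^{\gamma n^{1/7}}$ arcs loses a factor of more than $\frac32-\varepsilon$. So the triangle inequalities, which cost almost nothing in a linear program, cannot be enforced even approximately.

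## 7. Some final remarks

Part (ii) of the Theorem needs the relaxation to be nonnegative. Lemma 2 removes this condition with the help of parallel edges. We do not know whether it can be removed for simple graphs.

The Theorem concerns the Edmonds–Giles model. By [15], this contains the Lucchesi–Younger theorem, polymatroidal network flows and distributive lattice polyhedra, but not all of Schrijver's scheme. Our proof takes maxima and minima of dual solutions, and the general uncrossing axiom of [15] does not provide these operations. Is $3/2$ also the threshold for the whole scheme, or even for all box-totally dual integral polyhedra?

The exponent $1/7$ arises from the logarithmic factors in Lemma 5 and Step 2, and we have not tried to optimize it. Exact formulations by flows with $2^{O(n)}$ arcs exist [6]. Is $2^{\Omega(n)}$ the true bound for every factor below $3/2$?
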